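# The Computational Price of Negative Weights in Conditional Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimated conditional risk minimization (ECRM) predicts a structured output by minimizing a weighted sum of training losses, with weights obtained from kernel ridge regression. The weights can be negative, so inference can be nonconvex even when the loss is convex. We ask whether any efficient learner can match the accuracy of ECRM in the model from which ECRM is derived. For every universal kernel, every set of training inputs and every test input, ECRM is minimax optimal up to an absolute constant. We prove that among polynomial-time learners the same is true of ECRM with its weights constrained to be nonnegative, unless NP has circuits of quasi-polynomial size. The lower bound holds for a weighted absolute loss on an explicit polytope. For inputs of dimension $p$ and conditional risks of smoothness $s>2$, the optimal excess risk from $m$ samples, uniformly over output dimensions, is of order $m^{-s/(2s+p)}$. In polynomial time it is of order $m^{-2/(4+p)}$.

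## 1. Introduction

Predictions of network flows, allocations and other constrained vectors must lie in a polytope, often of very high dimension. They are usually scored by a convex loss. If the conditional distribution of the label were known, the best prediction would therefore be the solution of a convex program.

Goh and Jaillet (2016) proposed a general way to learn such predictions. They assume that, for each feasible output $y$, the conditional risk $R(y|\cdot)$ belongs to a reproducing kernel Hilbert space (RKHS), and they fit it by regularized least squares. All these regressions share one weight vector $w(x)$. Their method, ECRM, then minimizes the $w(x)$-weighted sum of the training losses.

Some of the weights are typically negative. This is harmless in the totally unimodular problems treated by Goh and Jaillet, where the objective is linear. For a nonlinear loss it can destroy convexity. They note that the signs can affect the difficulty of inference, and they use a subgradient method in their experiment with absolute loss. Still, the estimated risk is uniformly close to the true risk, which is convex. A learner might convexify the estimate, settle for a local minimum, or use the data in some entirely different way. This raises two questions:

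1. *Can a polynomial-time learner of any form recover the accuracy that ECRM gains from negative weights?*
2. *If not, how much slower are the best efficient learning rates?*

Our answer to the first question is that, in the worst case, none of the gain can be recovered beyond a constant factor. The weights of ECRM minimize a certain quadratic function (Section 2). We show that its unconstrained minimum determines the minimax regret, and that its minimum over nonnegative weights determines the minimax regret of efficient learners (Section 3). The hardness assumption is a worst-case one.

For the second question, we determine both rates for smooth kernels and random inputs. Efficient learners cannot benefit from more than two orders of smoothness (Section 4). Finally, we identify a stronger, additive model under which the gap disappears (Section 5). The longer proofs are in the Appendix.

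## 2. Conditional Risk Minimization with Signed and Nonnegative Weights

### 2.1 Preliminaries

The input space $\mathcal X$ is a compact subset of $\mathbb R^p$ or a torus. We fix a noise level $\sigma>0$ and a continuous kernel $k$ that is *universal*, meaning that its RKHS $\mathcal H$ is dense in $C(\mathcal X)$. We write $k_x=k(\cdot,x)$.

A *problem* consists of a polytope $\mathcal Y\subset\mathbb R^d$, a label set $\mathcal Z$, a loss $\ell:\mathcal Y\times\mathcal Z\to\mathbb R$, and a conditional law of the label $Z$ given the input. Let $R(y|x)=\mathbb E[\ell(y,Z)\mid X=x]$. The *regret* of $y$ at $x$ is $R(y|x)-\inf_{y''\in\mathcal Y}R(y''|x)$. A problem is *admissible* if it satisfies three conditions.

- **(A1)** Each $\ell(\cdot,z)$ is convex and continuous.
- **(A2)** $\|R(y|\cdot)\|_{\mathcal H}\le1$ for every $y\in\mathcal Y$.
- **(A3)** $\ell(y,z)=\langle\psi(y),\varphi(z)\rangle$ in some separable Hilbert space, where $\|\psi(y)\|\le1$ and, conditionally on each input, $\mathbb E\|\varphi(Z)-\mathbb E\varphi(Z)\|^2\le\sigma^2$.

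Condition (A2) is the model of Goh and Jaillet with a norm bound. Condition (A3) is the loss embedding of Ciliberto et al. (2016, 2020), with a variance bound in place of boundedness. The dimension $d$ is unrestricted.

All our lower bounds use the *weighted absolute loss*. A label $z=(y',\omega)$ consists of a target $y'\in\mathcal Y$ and coordinate costs $\omega\in\mathbb R_+^d$, and

$$\ell_{\rm ab}(y,z)=\sum_{j=1}^d\omega_j\big(|y_j-y_j'|-|y_j'|\big).$$

Subtracting $|y_j'|$ affects neither predictions nor regrets.

A *learner* receives $\mathcal Y$, independent samples $(x^{(i)},z^{(i)})_{i=1}^m$, a test input $x$ and the kernel values at these inputs. It returns a point of $\mathcal Y$ and may be randomized. The polytope is described as the image of a set $\{u:Au\le b\}$ under a linear map, with rational data. A learner is *efficient* if it runs in polynomial time when the loss is $\ell_{\rm ab}$. Real numbers are read from their binary expansions, and only their integer parts count toward the input size. Our computational assumption is the following.

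- **(H)** NP does not have circuits of size $2^{(\log n)^{O(1)}}$.

### 2.2 Training

For $w\in\mathbb R^m$, define

$$\mathcal E(w)^2=\Big\|\sum_{i=1}^m w_ik_{x^{(i)}}-k_x\Big\|_{\mathcal H}^2+\sigma^2\|w\|_2^2,$$

and set

$$\varepsilon(x)=\min_{w\in\mathbb R^m}\mathcal E(w),\qquad \varepsilon_+(x)=\min_{w\ge0}\mathcal E(w).$$

The first minimizer is $(K+\sigma^2I)^{-1}[k(x,x^{(i)})]_{i=1}^m$, where $K$ is the Gram matrix. This is the weight vector of ECRM with regularization parameter $\lambda=\sigma^2/m$. We write ECRM₊ for the method that uses the second minimizer instead.

When the training inputs are i.i.d. copies of $X$, both minima can be bounded using trial weights $w_i=G(x^{(i)})/m$, for any square-integrable function $G$. Separating mean and variance gives

$$\mathbb E\,\mathcal E(w)^2\le\big\|\mathbb E[G(X)k_X]-k_x\big\|_{\mathcal H}^2+\frac{\sup k+\sigma^2}{m}\,\mathbb E\,G(X)^2. \tag{1}$$

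### 2.3 Prediction

Both methods return a minimizer over $\mathcal Y$ of $\hat R(y|x)=\sum_iw_i\ell(y,z^{(i)})$.

**Proposition 2.1.** *Fix the inputs and a weight vector $w$. On every admissible problem, the expected regret of this prediction is at most $2\sqrt2\,\mathcal E(w)$.*

*Proof.* Let $\bar\varphi_i$ be $\varphi(z^{(i)})$ minus its conditional mean. Then

$$\hat R(y|x)-R(y|x)=\Big\langle R(y|\cdot),\sum_iw_ik_{x^{(i)}}-k_x\Big\rangle_{\mathcal H}+\Big\langle\psi(y),\sum_iw_i\bar\varphi_i\Big\rangle .$$

By independence, $\mathbb E\|\sum_iw_i\bar\varphi_i\|\le\sigma\|w\|_2$. Hence $\mathbb E\sup_y|\hat R(y|x)-R(y|x)|\le\sqrt2\,\mathcal E(w)$. The regret is at most twice this supremum. ∎

Under $\ell_{\rm ab}$, ECRM₊ solves a convex quadratic program and then a linear program. It is therefore efficient. We neglect its rounding error, which can be made exponentially small.

### 2.4 Related Work

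#### 2.4.1 Weighted Risk Minimization

The ECRM predictor was also derived by Ciliberto et al. (2016). Bertsimas and Koduri (2022) use it for data-driven optimization and suggest clipping the negative weights.

The closest work is by Hong et al. (2026). For Matérn kernels and a fixed output dimension, they prove the rate $m^{-s/(2s+p)}\sqrt{\log m}$ for signed weights. They also prove a lower bound of order $m^{-4/(4+p)}$ for rules that use nonnegative weights. That bound concerns a restricted family of rules on a one-dimensional output space, and it leaves open what other efficient algorithms can do. Our lower bounds apply to all efficient learners and are tight.

The worst-case interpretation of $\varepsilon(x)$ is standard (Kanagawa et al., 2018), and our statistical lower bounds follow classical two-point arguments (Donoho, 1994). Sign-constrained weights appear in positive kriging (Barnes and Johnson, 1984). The saturation of positive linear operators at order two goes back to Korovkin (1960), whose $\sin^2$ test function we use.

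#### 2.4.2 Computational Lower Bounds

Oracle lower bounds for approximately convex minimization work by hiding a direction of descent (Singer and Vondrák, 2015; Risteski and Li, 2016). We hide a direction in an explicit polytope. Norm maximization over polytopes is known to be hard to approximate (Brieden, 2002), but we need hardness under the further promise that the polytope is close to a segment.

Decatur et al. (2000) derived tradeoffs between time and sample size from cryptographic assumptions. Blanc et al. (2025) based such tradeoffs on NP-hardness, by placing an encoded satisfying assignment in the labels of a specially built concept class. Our labels also carry encoded assignments. To handle random test inputs, we adapt a covering argument of Krajíček et al. (1991).

## 3. Computational Properties

**Theorem 3.1.** *Fix a universal kernel, $\sigma>0$, training inputs $x^{(1)},\dots,x^{(m)}$ and a test input $x$.*

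1. *ECRM has expected regret at most $3\varepsilon(x)$ on every admissible problem. Every learner has expected regret at least $\varepsilon(x)/3$ on some admissible problem with loss $\ell_{\rm ab}$.*
2. *ECRM₊ has expected regret at most $3\varepsilon_+(x)$ on every admissible problem. Under (H), every efficient learner has expected regret at least $\varepsilon_+(x)/6$ on some admissible problem with loss $\ell_{\rm ab}$.*

The main assertion is the last one. It rests on polytopes of the following kind.

**Definition** (Needle). A polytope $\mathcal N\subseteq[-1/J,1/J]^J$ is a *$\tau$-needle with tip* $e\in\{\pm1/J\}^J$ if it contains $0$ and $e$, and each of its points is within $\ell_1$-distance $\tau$ of the segment $[0,e]$.

**Proposition 3.2.** *Let $C$ be a 3-CNF formula on $n=2^\nu\ge2$ variables, and let $\tau\in(0,1/2)$. In time $(n/\tau)^{O(\log^6n)}$ one can construct a polytope $\mathcal N_C\subset\mathbb R^J$, with $J$ depending only on $n$ and $\tau$, such that:*

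1. *$\mathcal N_C$ is a linear image of the set of unit flows in an acyclic network.*
2. *If $C$ is unsatisfiable, then $\|y\|_1\le\tau$ for all $y\in\mathcal N_C$.*
3. *If $C$ has exactly one satisfying assignment, then $\mathcal N_C$ is a $\tau$-needle.*

On a needle, the convex functions $\|y\|_1$ and $\|y-e\|_1-1$ are almost negatives of each other. Nonnegative combinations of them can therefore imitate $f(x)\|y\|_1$ for a smooth $f$ of either sign. Where $f\ge0$, the labels only need the target $0$. Where $f<0$, the best prediction is close to the tip, which an efficient learner cannot find unless it has appeared as a target.

Only the negative part of $f$ thus supplies usable information. By duality, the largest regret that can be concealed in this way is of order $\varepsilon_+(x)$.

#### Example: Nearly Linear Models

Let the training inputs be uniform on $\mathcal X=\{\pm p^{-1/2}\}^p$. For $\eta\in(0,1]$, take

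$$k(x,x')=1+\langle x,x'\rangle+\eta\mathbf 1(x=x').$$

The function $G(x')=1+p\langle x,x'\rangle$ satisfies $\mathbb EG(X)=1$, $\mathbb E[G(X)X]=x$ and $\mathbb EG(X)^2=p+1$. So (1) gives

$$\mathbb E\,\varepsilon(x)^2\le2\eta+(3+\sigma^2)(p+1)/m .$$

On the other hand, let $f(x')=\frac12-\langle x,x'\rangle$, so that $\|f\|_{\mathcal H}^2\le5/4$. By Hoeffding's inequality, $f$ is nonnegative at all training inputs with probability at least $1-m\exp(-p/8)$. In that case $\langle f,\sum_iw_ik_{x^{(i)}}-k_x\rangle_{\mathcal H}\ge1/2$ for all $w\ge0$, and so $\varepsilon_+(x)\ge1/\sqrt5$.

For small $\eta$ and typical training inputs, ECRM therefore guarantees expected regret below $0.07$ at $x$ from $O(p)$ samples. Under (H), an efficient learner needs $\exp(\Omega(p))$ samples for the same guarantee.

## 4. Statistical Properties

In Theorem 3.1 the hard problem may depend on the inputs. We now fix the problem first, and then draw the training and test inputs independently and uniformly from $\mathcal X=\mathbb R^p/\mathbb Z^p$. The expected regret is then the usual excess risk. Let

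$$k(x,x')=\sum_{j\in\mathbb Z^p}\mu_j\cos2\pi\langle j,x-x'\rangle,\qquad \mu_j=\mu_{-j}>0,\qquad\sum_j\mu_j<\infty .$$

The Matérn kernel of smoothness $s>0$ has $\mu_j=(1+|j|^2)^{-s-p/2}$. A Gaussian kernel has $\mu_j=\exp(-a|j|^2)$ with $a>0$.

Let $\mathfrak R_m$ be the minimax excess risk over admissible problems with loss $\ell_{\rm ab}$. Let $\mathfrak R_m^{\rm eff}$ be the same quantity for efficient learners.

**Theorem 4.1.** *The following statements hold for $m\ge2$, with constants depending only on $k$, $p$ and $\sigma$.*

1. *For the Matérn kernel, $\mathfrak R_m\asymp m^{-s/(2s+p)}$. This rate is attained by ECRM, and also by ECRM₊ if $s<2$. For a Gaussian kernel, ECRM has excess risk $O((\log m)^{p/4}m^{-1/2})$.*
2. *Assume (H) and $\sum_j\mu_j|j|^4<\infty$. This covers Gaussian kernels and Matérn kernels with $s>2$. Then*
$$\mathfrak R_m^{\rm eff}\asymp m^{-2/(4+p)},$$
*and this rate is attained by ECRM₊.*

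The upper bounds hold for all admissible losses. The proof also gives two refinements of the lower bound in the second statement.

- For the Matérn kernel, each efficient learner incurs it, for infinitely many $m$, on polytopes of description length $\exp(O(\log^7m))$.
- The hard problems have bounded variance but occasional large costs. If the loss must also be bounded by a constant, the lower bound $\Omega(m^{-2/(2+p)})$ still holds. For $p\ge3$ and sufficiently smooth kernels, this remains polynomially slower than ECRM.

## 5. Additive Models of Conditional Risk

Condition (A2) concerns feasible outputs only. Goh and Jaillet also consider additive losses for which each component of the risk is modeled separately. Suppose that $\ell(y,z)=\sum_j\ell_j(y_j,z)$ on a box $\mathcal B\supseteq\mathcal Y$. If the component risks satisfy $\sum_j\sup_{y_j}\|R_j(y_j|\cdot)\|_{\mathcal H}\le1$, then (A2) holds on all of $\mathcal B$. This is enough to remove the gap.

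**Proposition 5.1.** *Suppose that the loss is additive and that (A1)–(A3) hold on $\mathcal B$. Replace each component of the ECRM estimate by its convex envelope, and minimize the sum over $\mathcal Y$. The expected regret is at most $3\varepsilon(x)$. Under $\ell_{\rm ab}$, this learner is efficient.*

*Proof.* Fix $x$ and let $\eta=\sup_{\mathcal B}|\hat R-R|$. On a box, the sum $\check R$ of the envelopes is the convex envelope of $\hat R$. Since $R-\eta$ is a convex minorant of $\hat R$, we have $R-\eta\le\check R\le R+\eta$. The regret is thus at most $2\eta$, and $\mathbb E\eta\le\sqrt2\,\varepsilon(x)$ as in Proposition 2.1. Under $\ell_{\rm ab}$, each envelope is the lower convex hull of at most $m+2$ points, so prediction is a linear program. ∎

## 6. Conclusions and Future Work

We have shown that, in the model underlying ECRM, requiring polynomial time costs the same as requiring nonnegative weights, up to an absolute constant. The statement is conditional on (H), and it concerns the worst case over output polytopes of all dimensions.

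Our hard polytopes are linear images of flow polytopes, and our labels carry coordinate costs. We do not know whether a gap exists for the unweighted absolute loss on the arc flows themselves. It would also be useful to find the exact efficient rate for bounded losses, and to construct needles of polynomial size.

## Appendix A: Proofs

### A.1 Proof of Proposition 3.2

We follow the manifold-versus-point construction of probabilistically checkable proofs (see Dinur and Harsha, 2013), arranged so that each satisfying assignment has exactly one proof. We use the linearization operator of Shen (1992), and we measure strategies by a collision norm as in Dinur and Steurer (2014). Besides the Schwartz–Zippel lemma, we need the following result.

**Line–point test** (Harsha et al., 2023, Theorem 1.5, improving Arora and Sudan, 2003). *There is an absolute constant $c>0$ with the following property. Let $\mathbb F$ be a field with $q$ elements, and let $(t/q)^c<\delta<1/2$. Suppose that $T:\mathbb F^r\to\mathbb F$ agrees with each polynomial of degree at most $t$ on less than a $\delta$ fraction of points. Then the best agreement of $T$ on a line with a univariate polynomial of degree at most $t$, averaged over all lines, is less than $2\delta$.*

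Set $D=3\nu+3$, $t=4D$, $\Delta=5Dt$ and $\delta=\tau^2/12$. Let $q$ be the least power of two above $(D/\tau)^{c'}$, for a sufficiently large absolute constant $c'$.

**Step 1: Polynomial identities.** Index the variables by $\{0,1\}^\nu$. A clause is a point $(i_1,i_2,i_3,b_1,b_2,b_3)\in\{0,1\}^D$, and it requires that variable $i_r$ has value $b_r$ for some $r$. Add the clauses $(i,i,i,0,1,1)$ for all $i$. Let $\hat C$ be the multilinear extension over $\mathbb F$ of the indicator of the clause set.

Fix distinct $c_{-1},c_0,\dots,c_D\in\mathbb F$, with Lagrange polynomials $L_j$. For a polynomial $P(\xi_0,\xi)$, where $\xi=(i_1,i_2,i_3,b_1,b_2,b_3)$ has $D$ coordinates, write $P_j=P(c_j,\cdot)$ and $U(i)=P_{-1}(i,0)$. Let

$$\Lambda_jQ=(1-\xi_j)Q|_{\xi_j=0}+\xi_jQ|_{\xi_j=1}.$$

Call $P$ a *solution* if the following formal identities hold:

$$
\begin{aligned}
&P(\xi_0,\xi)=\textstyle\sum_{j=-1}^DL_j(\xi_0)P_j(\xi),\\
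&P_{-1}(\xi)=U(i_1),\qquad P_{-1}=\Lambda_jP_{-1}\quad(1\le j\le\nu),\\
&P_0(\xi)=\hat C(\xi)\textstyle\prod_{r=1}^3(U(i_r)-b_r),\\
&P_j=\Lambda_jP_{j-1}\quad(1\le j\le D),\qquad P_D=0.
\end{aligned}
$$

These identities make $U$ multilinear and determine $P$ from $U$. The polynomial $P_D$ is the multilinear extension of $P_0$ from $\{0,1\}^D$. It vanishes exactly when $U$ is Boolean on $\{0,1\}^\nu$ and satisfies $C$. Solutions therefore correspond bijectively to satisfying assignments. Since $\Lambda_j$ does not increase the degree, each solution has degree at most $3D+1\le t$.

If $P$ has degree at most $t$, each identity has degree at most $4t$. So if such a $P$ is not a solution, it satisfies all the identities at a uniform point $\bar\xi=(\xi_0,\xi)$ with probability at most $4t/q$.

Checking the identities at $\bar\xi$ requires the values of $P$ at a list of at most $5D$ points. Let $\Gamma_{\bar\xi}:\mathbb F\to\mathbb F^{D+1}$ be a curve of degree less than $5D$ that visits these points at fixed distinct parameter values.

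**Step 2: The polytope.** A *question* is a triple $a=(\bar\xi,z_0,z_1)$ of points of $\mathbb F^{D+1}$. For $\theta=(\theta_0,\theta_1,\theta_2)$, put

$$S_a(\theta)=\theta_0z_0+\theta_1z_1+\Gamma_{\bar\xi}(\theta_2).$$

An *answer* to $a$ is a polynomial $B(\theta)$ that meets two requirements:

- It has total degree at most $\Delta$, and degree at most $t$ in $\theta_1$.
- The values of $B(0,0,\cdot)$ at the fixed parameters, used in place of the values of $P$, satisfy the identities at $\bar\xi$.

If $P$ is a solution, then $P\circ S_a$ is an answer to $a$.

A *strategy* assigns to each question a distribution over its answers and the option of abstaining. Strategies are the unit flows through a series of bundles of parallel arcs, with one bundle for each question.

Given a strategy, draw $a$ uniformly and draw $B$ from the strategy. Independently draw $\theta$ uniformly subject to $\theta_0\ne0$. The point $\zeta=S_a(\theta)$ is uniform on $\mathbb F^{D+1}$. For each point $\zeta'$ and each additive character $\chi:\mathbb F\to\{\pm1\}$, define

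$$y_{\zeta',\chi}=J^{-1}\,\mathbb E[\chi(B(\theta))\mid\zeta=\zeta'],\qquad J=q^{D+2},$$

where abstention contributes $0$. The vector $y$ is linear in the strategy. Let $\mathcal N_C$ be the set of all such vectors. It contains $0$ and lies in $[-1/J,1/J]^J$. Its description can be computed by enumeration in time $q^{O(D^6)}$.

If there is a unique solution $P^*$, call $P^*\circ S_a$ the *honest* answer to $a$. Always answering honestly gives the point $e$ with $e_{\zeta',\chi}=\chi(P^*(\zeta'))/J$. If there is no solution, no answer is honest. Split $y=y^{\rm h}+y^{\rm d}$ into the contributions of honest and dishonest answers. It suffices to show that $\|y^{\rm d}\|_1\le\tau/2$ in both cases, and that $y^{\rm h}$ is within $\tau/2$ of $[0,e]$ in the first.

**Step 3: Honest answers.** Let $h(a)$ be the probability of answering $a$ honestly. Put $\bar h=\mathbb Eh(a)$ and $H(\zeta)=\mathbb E[h(a)\mid\zeta]$. Let $u$ be the function $\operatorname{sign}(H-\bar h)$ minus its mean. Then

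$$\|y^{\rm h}-\bar he\|_1=\mathbb E|H-\bar h|=\mathbb E[h(a)u(\zeta)]\le\big(\mathbb E[u(S_a(\theta))\,u(S_a(\theta'))]\big)^{1/2},$$

by Cauchy–Schwarz, where $\theta'$ is an independent copy of $\theta$. The points $S_a(\theta)$ and $S_a(\theta')$ are independent and uniform unless $(\theta_0,\theta_1)$ and $(\theta_0',\theta_1')$ are proportional, which has probability $1/q$. Since $\mathbb Eu=0$ and $\mathbb Eu^2\le1$, the right side is at most $q^{-1/2}\le\tau/2$.

**Step 4: Dishonest answers.** For $b\in\mathbb F$, let $g(\zeta,b)$ be the probability, given $\zeta$, that the answer is dishonest and $B(\theta)=b$. Let $T(\zeta)$ maximize $g(\zeta,\cdot)$. By Parseval's identity,

$$\|y^{\rm d}\|_1^2\le\mathbb E\sum_bg(\zeta,b)^2\le\Pr[B\text{ is dishonest},\ B(\theta)=T(\zeta)]. \tag{2}$$

Let $\mathcal L$ be the set of polynomials of degree at most $t$ that agree with $T$ on at least a $\delta/2$ fraction of points. Two such polynomials agree with each other on at most a $t/q$ fraction, so inclusion–exclusion gives $|\mathcal L|\le4/\delta$. Call $\zeta$ *explained* if $T(\zeta)=Q(\zeta)$ for some $Q\in\mathcal L$.

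*Unexplained points.* Let $T'$ equal $T$ at unexplained points and $\zeta_0^{t+1}$ at explained points. Each polynomial of degree at most $t$ agrees with $T'$ on a fraction less than $\delta/2+(t+1)/q\le\delta$.

Given $\bar\xi$, $\theta_0$ and $\theta_2$, the map $\theta_1\mapsto S_a(\theta)$ parametrizes a uniform line unless $z_1=0$. On this line $B$ has degree at most $t$, and $B$ is independent of $\theta_1$. By the line–point test applied to $T'$, unexplained points contribute at most $2\delta+1/q$ to (2).

*Explained points.* Fix $Q\in\mathcal L$. If a dishonest answer equals $Q\circ S_a$ as a polynomial, then $Q$ is not a solution but satisfies the identities at $\bar\xi$. This has probability at most $4t/q$. If instead $B\ne Q\circ S_a$, then $B(\theta)=Q(\zeta)$ with probability at most $2\Delta/q$.

Adding these contributions gives

$$\|y^{\rm d}\|_1^2\le2\delta+\frac1q+\frac4\delta\cdot\frac{4t+2\Delta}{q}\le3\delta=\frac{\tau^2}{4}.\qquad∎$$

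### A.2 Learning Problems Built from Needles

Both computational lower bounds use the following construction. For $v=1,\dots,N$, take $f_v,g_v\in\mathcal H$ and continuous $\beta_v:\mathcal X\to[0,1)$ such that

$$g_v\ge0,\qquad\alpha_v:=f_v+g_v\ge0,\qquad\textstyle\sum_v\beta_v\le1,$$

and $g_v=0$ wherever $\beta_v=0$. Given $\tau$-needles $\mathcal N_v\subset\mathbb R^J$ with tips $e_v$, let

$$\mathcal Y=\big\{(t_1u_1,\dots,t_Nu_N):u_v\in\mathcal N_v,\ t_v\ge0,\ \textstyle\sum_vt_v=1\big\}.$$

For the needles of Proposition 3.2, this amounts to connecting their networks in parallel. We write $y_v$ for block $v$ of $y$, and note that $y_v\in\mathcal N_v$.

The label at $x$ is generated as follows. Draw $V\in\{0,\dots,N\}$ with $\Pr[V=v]=\beta_v(x)$ for $v\ge1$. In each block $v$:

- If $V=v$, the target is $e_v$ and all costs equal $g_v(x)/\beta_v(x)$.
- Otherwise, the target is $0$ and all costs equal $\alpha_v(x)/(1-\beta_v(x))$.

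**Lemma A.1.** *Under $\ell_{\rm ab}$, this problem has the following properties.*

1. *$\|R(y|\cdot)\|_{\mathcal H}\le\max_v\|f_v\|_{\mathcal H}+2\tau\max_v\|g_v\|_{\mathcal H}$ for all $y\in\mathcal Y$.*
2. *The loss has an embedding as in (A3), with conditional variance*
$$2\sum_{v:\beta_v>0}\Big(\frac{\alpha_v^2\beta_v}{1-\beta_v}+\frac{g_v^2(1-\beta_v)}{\beta_v}\Big).$$
3. *Suppose that $f_v(x)<0$ and $f_u(x)\ge0$ for all $u\ne v$. Then every $y\in\mathcal Y$ with $\|y_v\|_1\le\tau$ has regret at least $(1-\tau)|f_v(x)|$ at $x$.*

*Proof.* Let $\kappa_v(y)=\|y_v\|_1+\|y_v-e_v\|_1-1$. Taking expectations gives

$$R(y|x)=\sum_v\big(f_v(x)\|y_v\|_1+g_v(x)\kappa_v(y)\big).$$

As a function of $y_v$, the term $\kappa_v$ is nonnegative and 2-Lipschitz, and it vanishes on $[0,e_v]$. Since $y_v$ is within $t_v\tau$ of this segment, $\sum_v\kappa_v(y)\le2\tau$. Also $\|y\|_1\le1$. This proves the first statement.

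For the third statement, the output with $e_v$ in block $v$ and zeros elsewhere has risk $f_v(x)$, whereas $R(y|x)\ge\tau f_v(x)$.

For the second statement, let $I_a\in L^2[-1/J,1/J]$ be the indicator of the interval between $0$ and $a$. Then $|a-a'|-|a'|=\langle I_a,1-2I_{a'}\rangle$. So we may take

$$\psi(y)=(I_{y_j})_j,\qquad\varphi(y',\omega)=\big(\omega_j(1-2I_{y_j'})\big)_j,$$

where $j$ runs over all coordinates. We have $\|\psi(y)\|^2=\|y\|_1\le1$. Block $v$ of $\varphi$ takes two orthogonal values, with squared norms $2g_v^2/\beta_v^2$ and $2\alpha_v^2/(1-\beta_v)^2$. Its variance is $\beta_v(1-\beta_v)$ times the sum of these numbers. Summing over blocks completes the proof. ∎

The next lemma says that an efficient learner cannot move toward a tip that it has not seen. For each $n=2^\nu$, fix the following data:

- numbers $m,N,\tau$ and functions $f_v,g_v,\beta_v$ as above, with $m$, $N$, $1/\tau$ and all costs at most $n^{O(1)}$;
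- a joint law of the training and test inputs, and a block $v(x)$ for each test input;
- an event $\Omega$ of positive probability, determined by the inputs and the training indices $V_1,\dots,V_m$, on which no $V_i$ equals $v(x)$.

**Lemma A.2.** *Assume (H), and fix an efficient learner. For infinitely many $n$ there are uniquely satisfiable formulas $C_1,\dots,C_N$ on $n$ variables such that, with needles $\mathcal N_{C_v}$, the prediction $\hat y$ satisfies*
$$\Pr\big[\|\hat y_{v(x)}\|_1\le\tau\mid\Omega\big]\ge0.99 .$$

*Proof.* Suppose that this fails for all large $n$. Let $\mathcal T$ be any nonempty set of uniquely satisfiable formulas on $n$ variables, and draw $C_1,\dots,C_N$ independently and uniformly from $\mathcal T$.

The inputs, the indices $V_i$ and the learner's coins are independent of the formulas. By averaging, we can fix them at an outcome in $\Omega$, which fixes $v=v(x)$, and also fix $C_u$ for $u\ne v$, so that $\|\hat y_v\|_1>\tau$ for more than 1% of the choices of $C_v\in\mathcal T$.

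Since no $V_i$ equals $v$, the training sample does not depend on $C_v$. We can therefore hard-wire into a circuit the other formulas, the coins, and all digits of the data that the learner has time to read. On input $C$, the circuit builds $\mathcal Y$ with $C_v=C$ and runs the learner. It accepts if $\hat y_v\in\mathcal N_C$, which it checks by linear programming, and $\|\hat y_v\|_1>\tau$. This circuit has quasi-polynomial size and accepts more than 1% of $\mathcal T$. By Proposition 3.2, it rejects every unsatisfiable formula.

Start with $\mathcal T$ equal to the set of all uniquely satisfiable formulas, remove those accepted, and repeat. There are at most $2^{8n^3}$ formulas, so $O(n^3)$ rounds suffice. The disjunction of the resulting circuits separates uniquely satisfiable formulas from unsatisfiable ones.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction that preserves unsatisfiability and makes a satisfiable formula uniquely satisfiable with probability at least a constant times $1/n$. Its output can be put in 3-CNF, with the number of variables a power of two, without changing the number of solutions. Repeating this reduction and fixing its coins yields quasi-polynomial circuits for SAT, contrary to (H). ∎

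### A.3 Proof of Theorem 3.1

The upper bounds follow from Proposition 2.1.

**The dual function.** Let $w$ be either minimizer, and put $r=\sum_iw_ik_{x^{(i)}}-k_x$. Universality gives $k(x,x)>0$, so $\mathcal E(w)>0$. The derivative of $\mathcal E^2$ in $w_i$ is $2(r(x^{(i)})+\sigma^2w_i)$. The optimality conditions therefore give

$$r(x^{(i)})=-\sigma^2w_i\ \text{ (unconstrained case)},\qquad r_-(x^{(i)})=\sigma^2w_i\ \text{ (constrained case)},$$

where $r_-=\max\{-r,0\}$. In both cases,

$$\|r\|_{\mathcal H}^2=\sum_iw_ir(x^{(i)})-r(x)=-\sigma^2\|w\|_2^2-r(x).$$

Thus $f=r/\mathcal E(w)$ satisfies $f(x)=-\mathcal E(w)$. In the two cases respectively, it also satisfies

$$\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_if(x^{(i)})^2=1,\qquad\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_if_-(x^{(i)})^2=1. \tag{3}$$

**All learners.** Take $f$ from the unconstrained case. Let $\mathcal Y=[-1,1]$ and $\beta=f^2/(f^2+\sigma^2)$, and choose a sign $\vartheta$. With probability $\beta$, the label has target $-\vartheta\operatorname{sign}f$ and cost $|f|/\beta$. Otherwise it is $(0,0)$.

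The loss is linear in $y$, and $R(y|\cdot)=\vartheta yf$. With $\psi(y)=y$, the variance is at most $\sigma^2$. The problem is therefore admissible. By (3), all training labels equal $(0,0)$ with probability

$$\prod_i\big(1+f(x^{(i)})^2/\sigma^2\big)^{-1}\ge\exp(-1).$$

On this event the prediction does not depend on $\vartheta$, so its regret averaged over the two signs is $\varepsilon(x)$. One of the signs gives expected regret at least $\varepsilon(x)/3$.

**Efficient learners.** Take $f$ from the constrained case. By universality, for every $\eta>0$ there is $g\in\mathcal H$ with $f_-<g<f_-+\eta$ on $\mathcal X$. Then $f+g>0$ and $(f+g)g\le\eta|f|+\eta^2$. Since $f\ne0$, (3) gives $\sum_if_-(x^{(i)})^2<\sigma^2$. We can therefore choose $\eta$ so that

$$(f+g)g\le\sigma^2\ \text{ on }\mathcal X,\qquad\sum_ig(x^{(i)})^2\le\sigma^2 .$$

Use the construction of Section A.2 with $N=1$ and

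$$f_1=\frac f2,\qquad g_1=\frac g2,\qquad\beta_1=\frac{g^2}{g^2+\sigma^2},\qquad\tau=\min\Big\{0.01,\frac1{2\|g\|_{\mathcal H}}\Big\}.$$

By Lemma A.1, (A2) holds and the variance is $\frac12\big((f+g)^2g^2/\sigma^2+\sigma^2\big)\le\sigma^2$. So the problem is admissible for every $\tau$-needle.

The event $\Omega$ that all $V_i$ are zero has probability at least $\exp(-1)$, as above. None of these choices depends on $n$, so Lemma A.2 applies. Together with Lemma A.1, it gives a problem with expected regret at least

$$\exp(-1)\cdot0.99\cdot0.99\cdot\frac{\varepsilon_+(x)}2>\frac{\varepsilon_+(x)}6.\qquad∎$$

### A.4 Proof of Theorem 4.1

**Upper bounds.** Apply (1) with $G(x')=W(x'-x)$, where $W$ is an even function with Fourier coefficients $\hat W(j)$. This gives

$$\mathbb E\,\mathcal E(w)^2\le\sum_j\mu_j|1-\hat W(j)|^2+O\big(\|W\|_{L^2}^2/m\big).$$

For ECRM, take $\hat W(j)=\mathbf 1(\|j\|_\infty\le M)$. The bound becomes $\sum_{\|j\|_\infty>M}\mu_j+O(M^p/m)$. For the Matérn kernel the sum is $O(M^{-2s})$, and we choose $M\asymp m^{1/(2s+p)}$. For a Gaussian kernel we take $M$ to be a large multiple of $\sqrt{\log m}$.

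For ECRM₊, let $W$ be the uniform density on $[-h,h]^p$, with $h\le1/2$. Then $|1-\hat W(j)|\le\min\{2,2\pi^2h^2|j|^2\}$ and $\|W\|_{L^2}^2=(2h)^{-p}$. The sum is $O(h^4)$ if $\sum_j\mu_j|j|^4<\infty$. It is $O(h^{2s})$ for the Matérn kernel with $s<2$. We choose $h\asymp m^{-1/(4+p)}$ and $h\asymp m^{-1/(2s+p)}$, respectively.

In each case the optimal weights do at least as well as the trial weights, and Proposition 2.1 gives the stated rate.

**Lower bound for all learners.** Let $M=\lceil(2m)^{1/(2s+p)}\rceil$, and divide the torus into $M^p$ cubes with corners $v$. Fix a nonzero smooth function $b$, supported in $(0,1)^p$, with $0\le b\le1$. Put $b_v(x)=cM^{-s}b(M(x-v))$. For the Matérn kernel,

$$\|b_v\|_{\mathcal H}^2\le c^2M^{-p}\sum_j(1+|j/M|^2)^{s+p/2}|\hat b(j/M)|^2=O(c^2).$$

Choose a constant $c\le\sigma$ for which this is at most $1$.

Let $\mathcal Y$ be the unit $\ell_1$-ball with one coordinate per cube, and draw independent uniform signs $\vartheta_v$. At an input in cube $v$, with probability $\beta=M^{-2s}$, the label has target $\vartheta_v$ and cost $b_v(x)/\beta$ in coordinate $v$, and zeros elsewhere. Otherwise the label is $(0,0)$.

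Then $R(y|x)=-\sum_v\vartheta_vy_vb_v(x)$, and the problem is admissible with $\psi(y)=y$. A given sign appears in the sample with probability at most $m\beta M^{-p}\le1/2$. If it does not appear, the regret at $x$ in that cube, averaged over the sign, is $b_v(x)$. Some choice of signs therefore gives excess risk at least $\frac c2M^{-s}\int b$.

**Lower bound for efficient learners.** For $M\ge2$, consider the normalized Fejér kernel

$$F(u)=\frac1M\sum_{|a|<M}\Big(1-\frac{|a|}M\Big)\cos2\pi au .$$

It satisfies $0\le F\le F(0)=1$, and its translates by multiples of $1/M$ sum to $1$. Since $|\sin\pi au|\le|a||\sin\pi u|$, we also have $1-F(u)\le2M^2\sin^2\pi u$.

For each of the $N=M^p$ points $v$ of the grid with spacing $1/M$, put

$$F_v(x)=\prod_{j=1}^pF(x_j-v_j),\qquad\rho_v(x)=\sum_{j=1}^p\sin^2\pi(x_j-v_j).$$

Let $\gamma=1/(2M^2)$. Then $\sum_vF_v=1$ and $\gamma(1-F_v)\le\rho_v$. Use the construction of Section A.2 with

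$$f_v=c(\rho_v-\gamma),\qquad g_v=c\gamma F_v,\qquad\beta_v=\beta F_v,$$

where $\beta=\gamma^2$ and $M=\lceil m^{1/(4+p)}\rceil$. These functions are trigonometric polynomials, so they lie in $\mathcal H$.

We have $0\le\alpha_v\le cp$. The variance in Lemma A.1 is thus at most

$$2c^2\big(2p^2\beta+\gamma^2/\beta\big)\le c^2(4p^2+2).$$

Also $\|f_v\|_{\mathcal H}\le c(\|\rho_0\|_{\mathcal H}+\|1\|_{\mathcal H})$. So we can choose $c>0$, independently of $m$, such that the variance is at most $\sigma^2$ and $\|f_v\|_{\mathcal H}\le1/2$. With $\tau=\min\{0.01,1/(4\|g_0\|_{\mathcal H})\}$, the problem is admissible.

Let $v(x)$ be the grid point nearest to $x$. Let $\Omega$ be the event that $\|x-v(x)\|_\infty\le1/(2\pi\sqrt p\,M)$ and that no $V_i$ equals $v(x)$. The first condition has probability $(\pi\sqrt p)^{-p}$. Given $x$, the second fails with probability at most $m\beta M^{-p}\le1/2$.

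On $\Omega$ we have $\rho_{v(x)}(x)\le\gamma/2$, so $f_{v(x)}(x)\le-c\gamma/2$. Every other grid point $u$ differs from $x$ by at least $1/(2M)$ in some coordinate, so $\rho_u(x)\ge M^{-2}$ and $f_u(x)\ge0$. Lemmas A.1 and A.2, applied with $m$ fixed, give a problem with excess risk at least

$$\frac12(\pi\sqrt p)^{-p}\cdot0.99^2\cdot\frac{c\gamma}2\ \asymp\ m^{-2/(4+p)}.$$

**The two refinements.** For the Matérn kernel, $\|g_0\|_{\mathcal H}\le M^{O(1)}$. Hence $N$, $1/\tau$ and all costs are polynomial in $m$, and Lemma A.2 also applies with $m=n$. Proposition 3.2 then bounds the description length by $\exp(O(\log^7m))$.

For a bounded loss, take instead $\beta=\gamma$ and $M=\lceil m^{1/(2+p)}\rceil$. The variance bound and the inequality $m\beta M^{-p}\le1/2$ still hold. All costs are now at most $2cp$, and $\|y\|_1\le1$, so $|\ell_{\rm ab}|\le2cp$. The same argument gives excess risk of order at least $\gamma\asymp m^{-2/(2+p)}$. ∎
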